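# Species sampling models: sharp conditions for consistency of the number of species

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the posterior distribution of the number of species $K$ when the species frequencies are obtained by normalizing $K$ independent and identically distributed positive weights. The data come from a population with $k\ge2$ species, and the prior gives positive mass to $k$. For weights with a density $f$ that is positive near zero or near infinity and satisfies $\int v^{k-1}f(v)^k\,dv<\infty$, we give a necessary and sufficient condition for consistency at all such populations. Under the positivity assumption, we also find the smallest order of a prior moment of $K$ that guarantees consistency, given a moment of the weights and an integrability exponent for their density. In particular, no moment of $K$ is needed if the weights have a finite mean. If they have an exponential moment, the density and its positivity can be dispensed with too, and no subexponential moment condition has this property.

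*Some key words:* Bayesian consistency; Heavy tail; Normalized weights; Posterior inconsistency; Species sampling model.

## 1. INTRODUCTION

The subject of this paper is Bayesian estimation of the number of species in a population. Our starting point is the work of Bissiri et al. (2013), who place a prior on this number, $K$, and generate the frequencies by normalizing $K$ independent copies of a positive random variable $V$. Priors of this kind belong to the species sampling models of Pitman (1996); see also Ongaro & Cattaneo (2004) and Argiento & De Iorio (2022). The main theorem of Bissiri et al. (2013) gives consistency at a population with $k$ species provided that $K$ has a finite $k$th moment, that $V$ has a density positive near zero or near infinity, and that all joint and marginal densities of the normalized weights are continuous.

More is known for particular weights, or for weaker notions of consistency. Bissiri et al. (2013) remove the moment assumption for gamma and for constant weights, and Bissiri et al. (2026) obtain consistency for symmetric Dirichlet frequencies whose parameter is inversely proportional to $K$. De Blasi et al. (2013) study weak consistency of the random measure under Gibbs-type priors, a property that does not determine its number of atoms. Doob's theorem, as applied by Nobile (1994) and Miller (2023), yields consistency for $K$ under very mild assumptions, but only outside an unspecified set of populations of prior probability zero. It cannot say whether a given population is exceptional.

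Here we deal with general weights and with consistency at each individual population. Theorem 1 replaces the moment assumption of Bissiri et al. (2013) by a condition that is necessary and sufficient under less than their remaining hypotheses. Theorem 2 finds the exact trade-off between the moments of $K$, the moments of $V$ and the integrability of its density. It follows that, under their hypotheses on $V$, any moment of $K$ of order greater than $k-1$ suffices, and we show that order $k-1$ does not. Theorem 3 gives consistency at every population with $k$ species, under every prior charging $k$, as soon as $V$ has an exponential moment, even if $V$ is discrete or singular. Thus inconsistency can occur in this model, but only through the right tail of the unnormalized weights.

## 2. THE MODEL

Let $K$ have prior $\pi$ on the positive integers. Let $V,V_1,V_2,\ldots$ have a common law $\mu$ on $(0,\infty)$, and let the labels $Z_1,Z_2,\ldots$ have a common diffuse law, all these variables being independent. Put $P_{j,l}=V_j/(V_1+\cdots+V_l)$. Under the model, whose probability and expectation are written $\mathbb P$ and $\mathbb E$, the observations $X_1,X_2,\ldots$ are conditionally independent draws from $\sum_{j=1}^K P_{j,K}\delta_{Z_j}$. If the first $n$ observations contain $K_n$ species, with counts $n_1,\ldots,n_{K_n}$, the posterior of $K$ is

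$$
\pi_n(l)\propto \pi(l)\binom{l}{K_n}\,\mathbb E\Big(\prod_{j=1}^{K_n}P_{j,l}^{\,n_j}\Big)\qquad(l\ge K_n). \tag{1}
$$

The data are in fact generated under a probability $\mathbb P_0$, as independent draws from a population with $k$ species and positive relative frequencies $p=(p_1,\ldots,p_k)$. We call the posterior *consistent at $p$* if $\pi_n(k)\to1$, $\mathbb P_0$-almost surely. The *uniform population* is $p=(1/k,\ldots,1/k)$.

We assume throughout that $\pi(k)>0$, which is clearly necessary. If $k=1$, consistency then follows from (1) by dominated convergence, since $l\,\mathbb E(P_{1,l}^n)$ is at most one and tends to zero for $l\ge2$. We therefore also assume throughout that $k\ge2$.

It is convenient to work on the logarithmic scale. Let $\lambda(dv)=dv/v$ on $(0,\infty)$, and let $\|\cdot\|_q$ be the norm of $L^q(\lambda)$. Write $f$ for the Lebesgue density of the absolutely continuous part of $\mu$, and $h(v)=vf(v)$ for its $\lambda$-density. Set

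$$
D(p)=\int\prod_{j=1}^k h(yp_j)\,\lambda(dy)\in[0,\infty].
$$

If $f$ is positive on some interval $(0,M)$ or $(M,\infty)$, then $D(p)>0$ for every $p$.

Let $G_m$ denote a gamma variable with shape $m$ and unit scale, independent of everything else. Its $\lambda$-density is $\gamma_m(x)=x^me^{-x}/\Gamma(m)$. Define

$$
h_m(u)=\mathbb E\{\gamma_m(uV)\},\qquad \psi(u)=\mathbb E(e^{-uV}),\qquad W(u)=\sum_{l>k}\pi(l)\binom lk\psi(u)^{l-k}.
$$

Thus $h_m$ is the $\lambda$-density of $G_m/V$, and it exists whatever $\mu$ may be.

## 3. CONSISTENCY

### 3·1. *A necessary and sufficient condition*

Besides $\pi(k)>0$, Theorem 1 of Bissiri et al. (2013) makes the following assumptions.

(a) The moment $\mathbb E(K^k)$ is finite.

(b) The law $\mu$ is absolutely continuous, and $f>0$ on some interval $(0,M)$ or $(M,\infty)$.

(c) For each $l\ge2$, the function $g_l(x_1,\ldots,x_{l-1})=\int_0^\infty y^{l-1}\prod_{j=1}^l f(yx_j)\,dy$, where $x_l=1-\sum_{j<l}x_j$, is continuous on the open simplex.

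(d) The marginals $g_l^{(r)}(x_1,\ldots,x_r)$, obtained by integrating $g_l$, are continuous on the corresponding open simplices.

Since $g_l(1/l,\ldots,1/l)=l^l\|h\|_l^l$, assumption (c) implies that $\|h\|_l<\infty$ for every integer $l\ge2$.

Our criterion involves neither the data nor the frequencies $p$. It is

$$
\lim_{m\to\infty}\int_0^z h_m(u)^k\,W(u)\,\lambda(du)=0\qquad\text{for every } z>0, \tag{2}
$$

where $m$ runs through the integers.

**THEOREM 1.** *(i) If (2) holds, the posterior is consistent at every $p$ with $D(p)>0$.*

*(ii) Suppose that $\mu$ is absolutely continuous and $\|h\|_k<\infty$. If $\pi_n(k)\to1$ in $\mathbb P_0$-probability at the uniform population, then (2) holds.*

*Hence, under (b) and $\int v^{k-1}f(v)^k\,dv<\infty$, the following are equivalent: condition (2); consistency at every population with $k$ species; consistency in probability at the uniform population with $k$ species.*

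The range $u\le z$ in (2) corresponds to weights of order at least $m$. If the posterior attributes weights comparable with the sample size to the observed species, then further species of ordinary weight could easily have been missed. Condition (2) prevents this explanation of the data from persisting.

### 3·2. *The moments required of the prior*

For $0\le\alpha\le1$ and $1\le q\le\infty$, let $\mathcal V(\alpha,q)$ be the class of laws $\mu$ such that $\mathbb E(V^\alpha)<\infty$ and, if $q>1$, such that $\mu$ is absolutely continuous on some interval $(R,\infty)$ with $\|h\mathbb I_{(R,\infty)}\|_q<\infty$. The choice $\alpha=0$ imposes no moment, and the choice $q=1$ imposes no regularity. With $\theta=1-1/q$, define

$$
\beta_k(\alpha,q)=\min\{(1-\alpha)s+t:\ s,t\ge0,\ \ s+t\le k,\ \ 2\alpha s+\theta t\ge k-1\}, \tag{3}
$$

the minimum of the empty set being infinite. This number is finite exactly when $\alpha\ge(k-1)/(2k)$ or $q\ge k$, and it is then at most $k$. For example,

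$$
\beta_k(\alpha,1)=\frac{(k-1)(1-\alpha)}{2\alpha}\quad\Big(\alpha\ge\frac{k-1}{2k}\Big),\qquad
\beta_k(0,q)=\frac{k-1}{1-1/q}\quad(q\ge k). \tag{4}
$$

**THEOREM 2.** *Fix $\alpha$ and $q$, and write $\beta_*=\beta_k(\alpha,q)$.*

*(i) If $\beta_*<\infty$, $\mathbb E(K^{\beta_*})<\infty$ and $\mu\in\mathcal V(\alpha,q)$, then (2) holds, so the posterior is consistent at every $p$ with $D(p)>0$.*

*(ii) If $\beta_*<\infty$ and $\pi$ has an infinite moment of some order less than $\beta_*$, then there is $\mu\in\mathcal V(\alpha,q)$ such that $\liminf_n\pi_n(k)=0$, $\mathbb P_0$-almost surely, at the uniform population.*

*(iii) If $\beta_*=\infty$ and $\pi(l)>0$ for some $l>k$, then there is $\mu\in\mathcal V(\alpha,q)$ such that $\pi_n(k)$ does not tend to one, even in probability, at the uniform population.*

*In (ii) and (iii), $\mu$ can be taken to have a positive, infinitely differentiable density on $(0,\infty)$.*

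Two consequences deserve separate statements. The first settles how far (a) can be weakened in the original setting.

**COROLLARY 1.** *Under (b) and (c), the posterior is consistent at every population with $k$ species if $\mathbb E(K^\beta)<\infty$ for some $\beta>k-1$. On the other hand, there are a law $\mu$ satisfying (b)–(d) and an everywhere positive prior with $\mathbb E(K^{k-1})<\infty$ for which $\liminf_n\pi_n(k)=0$, $\mathbb P_0$-almost surely, at the uniform population.*

**COROLLARY 2.** *Suppose that $\mathbb E(V)<\infty$, or that $\mu$ is absolutely continuous with a nonincreasing density on some interval $(R,\infty)$. Then, with no moment assumption on $\pi$, the posterior is consistent at every $p$ with $D(p)>0$.*

Corollary 2 covers inverse Gaussian, lognormal, inverse gamma, Pareto and half-Cauchy weights. Each may be combined with a prior of infinite mean, such as that of Gnedin (2010), for which (a) fails at every $k$.

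The sufficient conditions in Theorem 2(i) and the two corollaries also give $\mathbb E(K\mid X_1,\ldots,X_n)\to k$ almost surely, once the required order of the moment of $K$ is raised by one. Indeed, they then apply also to the prior $\tilde\pi(l)\propto l\pi(l)$, and the posterior mean equals $k\pi_n(k)/\tilde\pi_n(k)$.

All proofs are given in the Appendix.

## 4. LIGHT-TAILED WEIGHTS

### 4·1. *Consistency without a density*

It is natural to allow integer weights, since they can be read as abundances. Then $D(p)=0$ for all $p$, and the sufficient conditions of §3 do not apply. The next theorem covers this case. It does not even require $p$ to lie in the support of $(P_{1,k},\ldots,P_{k,k})$.

**THEOREM 3.** *(i) If $\mathbb E(e^{\tau V})<\infty$ for some $\tau>0$, then for every prior with $\pi(k)>0$ the posterior is consistent at every population with $k$ species. Moreover, $\mathbb E(K^r\mid X_1,\ldots,X_n)\to k^r$, $\mathbb P_0$-almost surely, for every $r>0$.*

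*(ii) Let $\chi$ be a nonnegative function with $\chi(v)/v\to0$ as $v\to\infty$. There is an integer-valued $V$ with $\mathbb E\{e^{\chi(V)}\}<\infty$ that has the following property. For every $k\ge2$, every $p$ with at least one irrational coordinate, and every prior charging $k$ and some larger integer, $\liminf_n\pi_n(k)<1$, $\mathbb P_0$-almost surely.*

Gamma and constant weights, which generate the Gibbs-type priors with finitely many species (Gnedin & Pitman, 2006), are special cases of part (i). The failure in part (ii) is not due to a lack of support: in our example $(P_{1,l},\ldots,P_{l,l})$ has the whole simplex as its support, for every $l$.

### 4·2. *Rate of convergence*

The right tail of $V$ decides whether the posterior converges. Under the conditions below, the speed of convergence is decided by its left tail, through $\psi$.

**PROPOSITION 1.** *Let $\mu$ be absolutely continuous, with $\psi(u)\sim\kappa u^{-a}$ as $u\to\infty$ for some $a,\kappa>0$. Suppose that $\int(1+v^r)h(v)^k\lambda(dv)<\infty$, where $r=\max(a,k)$, and that $D(p)>0$. Then, with no moment assumption on $\pi$, $\mathbb P_0$-almost surely,*

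$$
n^a\{1-\pi_n(k)\}\longrightarrow\frac{\kappa(k+1)\pi(k+1)}{\pi(k)D(p)}\int y^a\prod_{j=1}^kh(yp_j)\,\lambda(dy).
$$

For gamma weights with shape $a$ the limit is $(k+1)\pi(k+1)\Gamma(ka+a)/\{\pi(k)\Gamma(ka)\}$, in agreement with Proposition 1 of Bissiri et al. (2013).

## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line. We work on the event $K_n=k$, which $\mathbb P_0$-almost surely holds for all large $n$, and label the counts so that $n_j/n\to p_j$. Counts are held fixed inside $\mathbb E$.

Put $\eta=1-\psi$. This function is increasing and concave, with $\eta(0)=0$, so

$$
\eta(u)\ge u\,\eta(z)/z\qquad(0<u\le z). \tag{A1}
$$

Let $T=V_1+\cdots+V_k$, $\Lambda_n=\prod_{j\le k}P_{j,k}^{n_j}$ and $U_n=G_n/T$. Let $\mathbb P_n$ be the probability with density $\Lambda_n/\mathbb E(\Lambda_n)$ relative to $\mathbb P$, and $\mathbb E_n$ its expectation. Finally, set

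$$
\Delta_n=\pi(k)\frac{1-\pi_n(k)}{\pi_n(k)},\qquad D_n=\int\prod_{j=1}^kh_{n_j}\,d\lambda .
$$

Consistency means that $\Delta_n\to0$ almost surely.

The identities in the first lemma are a form of the gamma augmentation of James et al. (2009), given for finitely many atoms by Argiento & De Iorio (2022). We include the short proof because $\mu$ is arbitrary here.

**LEMMA 1.** *For $l>k$,*

$$
\frac{\pi_n(l)}{\pi_n(k)}=\frac{\pi(l)}{\pi(k)}\binom lk\mathbb E_n\{\psi(U_n)^{l-k}\},\qquad
\Delta_n=\mathbb E_n\{W(U_n)\}=\frac1{D_n}\int W\prod_{j=1}^kh_{n_j}\,d\lambda. \tag{A2}
$$

*For every $r\ge0$ there is a constant $C$ such that*

$$
\sum_{l>k}l^r\pi(l)\binom lk\psi(u)^{l-k}\le C\psi(u)\max(1,u^{-k-r})\qquad(u>0). \tag{A3}
$$

*In particular, $W$ is finite, nonincreasing, and tends to zero at infinity.*

*Proof.* Let $S=V_{k+1}+\cdots+V_l$. Then $\prod_{j\le k}P_{j,l}^{n_j}=\Lambda_n(1+S/T)^{-n}$, and $(1+S/T)^{-n}$ is the conditional expectation of $e^{-U_nS}$ given the weights. Integrating out $S$ and using (1) gives the first identity. Next,

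$$
\mathbb E\{\Lambda_n\gamma_n(uT)\}=\Gamma(n)^{-1}\prod_{j=1}^k\Gamma(n_j)h_{n_j}(u),
$$

so $U_n$ has $\lambda$-density $D_n^{-1}\prod_jh_{n_j}$ under $\mathbb P_n$. This proves (A2).

As $\psi\le e^{-\eta}$, the sum in (A3) is at most $\psi(u)\sup_{l>k}l^{k+r}e^{-(l-k-1)\eta(u)}\le C\psi(u)\eta(u)^{-k-r}$. Now use $\eta(u)\ge\eta(1)\min(1,u)$. □

For a measure $\nu\le\mu$, write

$$
h_m^\nu(u)=\int\gamma_m(uv)\,\nu(dv),\qquad \omega_\nu(x)=\int\min(1,xv)\,\nu(dv).
$$

The function $\omega_\nu$ is nondecreasing and concave, and $\omega_\nu\le\omega_\mu\le2\eta$.

**LEMMA 2.** *For $m\ge1$, $\gamma_m\le m^{1/2}$. For $m\ge2$ and $z>0$,*

$$
\sup_{u\le z}h_m^\nu(u)\le2m^{1/2}\omega_\nu(z/m),\qquad\int_0^zh_m^\nu\,d\lambda\le2\omega_\nu(z/m). \tag{A4}
$$

*If $\nu$ has $\lambda$-density $g$, then for $m\ge1$ and $1\le q\le\infty$,*

$$
h_m^\nu(u)=\mathbb E\{g(G_m/u)\},\qquad\|h_m^\nu\|_q\le\|g\|_q. \tag{A5}
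$$

*Proof.* The maximum of $\gamma_m$ is $m^me^{-m}/\Gamma(m)$, which is at most $m^{1/2}$ by Stirling's lower bound. Since $\gamma_m(x)=x\gamma_{m-1}(x)/(m-1)$, we get $\gamma_m(x)\le2m^{1/2}\min(1,x/m)$. Markov's inequality for $1/G_m$ gives

$$
\int_0^z\gamma_m(uv)\,\lambda(du)=\mathbb P(G_m\le zv)\le\min\{1,zv/(m-1)\}.
$$

Integrating these two bounds against $\nu$ proves (A4). The identity in (A5) is a change of variable. The inequality follows from Minkowski's inequality, because the maps $u\mapsto x/u$ preserve $\lambda$. □

**LEMMA 3.** *(i) For every $p$, $\liminf_nD_n\ge D(p)$, $\mathbb P_0$-almost surely.*

*(ii) Let $p$ be uniform, $n=km$ and $\zeta_m=\Gamma(m)^k/\prod_j\Gamma(n_j)$. Then $1/\zeta_m$ is bounded in $\mathbb P_0$-probability as $m\to\infty$, and*

$$
\Delta_{km}\ge\frac{\zeta_m}{D_{km}}\int h_m^kW\,d\lambda. \tag{A6}
$$

*Proof.* (i) Substituting $u=n/y$ and applying (A5) to the absolutely continuous part of $\mu$,

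$$
D_n\ge\int\prod_{j=1}^k\mathbb E\{h(yG_{n_j}/n)\}\,\lambda(dy).
$$

The map $x\mapsto h(x\,\cdot)$ is bounded and continuous from $(0,\infty)$ to $L^1(\lambda)$. Whenever $n_j/n\to p_j$, we have $G_{n_j}/n\to p_j$ in probability, so the $j$th factor tends to $h(yp_j)$ in $L^1(\lambda)$. Every subsequence thus has a further subsequence along which all factors converge almost everywhere, and Fatou's lemma applies.

(ii) Since $m$ is the average of the $n_j$, Hölder's inequality gives

$$
[\mathbb E\{(uV)^me^{-uV}\}]^k\le\prod_{j=1}^k\mathbb E\{(uV)^{n_j}e^{-uV}\}.
$$

That is, $\zeta_mh_m^k\le\prod_jh_{n_j}$, and (A6) follows from (A2).

Now expand $\log\Gamma(n_j)$ about $m$. The linear terms sum to zero, and $(\log\Gamma)''(x)\le x^{-1}+x^{-2}$. Hence $\log(1/\zeta_m)\le C\sum_j(n_j-m)^2/m$ on the event $\min_jn_j\ge m/2$. This event has probability tending to one, and $\sum_j(n_j-m)^2/m$ has $\mathbb P_0$-mean $k-1$. □

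*Proof of Theorem 1.* Split the integral in (A2) at $z$. By the monotonicity of $W$ and Hölder's inequality,

$$
\Delta_n\le W(z)+\frac1{D_n}\prod_{j=1}^k\Big(\int_0^zh_{n_j}^kW\,d\lambda\Big)^{1/k}.
$$

If (2) holds and $D(p)>0$, Lemma 3(i) gives $\limsup_n\Delta_n\le W(z)$ almost surely. Letting $z\to\infty$ proves (i).

Under the hypotheses of (ii), Hölder's inequality and (A5) give $D_n\le\|h\|_k^k$. By (A6), $\int h_m^kW\,d\lambda\le\|h\|_k^k\Delta_{km}/\zeta_m$. The right side tends to zero in probability and the left side is not random, so (2) holds. The final assertion follows because (b) implies $D(p)>0$ for all $p$. □

For Theorem 2 we need two more lemmas, one for each direction. Put $F_m(u)=\int_0^uh_m^k\,d\lambda$, and define $F_m^\nu$ likewise from $h_m^\nu$.

**LEMMA 4.** *Let $0\le\beta\le k$ and $\mathbb E(K^\beta)<\infty$. Suppose that, for every $z>0$, there is a constant $C_z$ such that*

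$$
F_m(u)\le C_z\eta(u)^{k-\beta}\quad(u\le z,\ m\ge2),\qquad\text{and}\qquad\lim_{m\to\infty}F_m(z)=0. \tag{A7}
$$

*Then (2) holds.*

*Proof.* The integral in (2) equals $\sum_{l>k}\pi(l)B_{l,m}$, where $B_{l,m}=\binom lk\int_0^zh_m^k\psi^{l-k}d\lambda$. For fixed $l$, $B_{l,m}\le\binom lkF_m(z)\to0$.

By (A7), the measure $h_m^k\,d\lambda$ gives mass at most $C_zx^{k-\beta}$ to the interval $\{u\le z:\eta(u)\le x\}$. Also

$$
\psi^{l-k}\le e^{-(l-k)\eta}=\int_0^\infty e^{-y}\,\mathbb I_{\{\eta\le y/(l-k)\}}\,dy.
$$

Therefore $B_{l,m}\le C_z\Gamma(k-\beta+1)\binom lk(l-k)^{\beta-k}\le Cl^\beta$, uniformly in $m\ge2$. Dominated convergence completes the proof. □

**LEMMA 5.** *Let $m_i\to\infty$ and $L_i>k$ be integers, and let $w_i\to0$ be positive numbers with $L_iw_i\le1$. Put*

$$
\rho_i=L_i^k\,\mathbb P(L_i\le K<2L_i),\qquad\sigma_i=w_i^km_i^{(k-1)/2},
$$

*and suppose that $\rho_i\sigma_i\to\infty$. After passing to a subsequence along which $m_{i+1}\ge2m_i$, there is a law $\mu$ with a positive, infinitely differentiable density such that, for all $0\le\alpha\le1$ and $1\le q\le\infty$,*

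$$
\mathbb E(V^\alpha)\le C+C\sum_iw_i(L_im_i\log m_i)^\alpha,\qquad\|h\|_q\le C+C\sum_iw_im_i^{(1-1/q)/2}, \tag{A8}
$$

*and such that, at the uniform population,*

$$
\Delta_{km_i}\ge c\,\zeta_{m_i}\min(i,\rho_i). \tag{A9}
$$

*Proof.* Let $\phi$ be an infinitely differentiable probability density on the real line, supported in $[0,1]$. Put $x_i=L_im_i\log m_i$ and

$$
b_0(v)=ve^{-v},\qquad b_i(v)=m_i^{1/2}\phi\{m_i^{1/2}\log(v/x_i)\}\quad(i\ge1).
$$

These are probability densities relative to $\lambda$. For $i\ge1$, $b_i$ is supported in $[x_i,3x_i]$, and its norm $\|b_i\|_q$ is at most $Cm_i^{(1-1/q)/2}$. Define

$$
M_i=1+3\sum_{1\le j<i}x_j,\qquad Q_i=\Big(\sum_{0\le j<i}\|b_j\|_k\Big)^k.
$$

These depend only on the terms preceding the $i$th. We can therefore choose the subsequence recursively so that $w_1\le1/8$ and

$$
w_{i+1}\le w_i/2,\qquad m_{i+1}\ge2m_i,\qquad\log m_i\ge4M_i,\qquad\rho_i\sigma_i\ge iQ_i\qquad(i\ge1).
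$$

Set $w_0=1-\sum_{i\ge1}w_i$, and let $\mu$ have $\lambda$-density $h=\sum_{i\ge0}w_ib_i$. The sum is locally finite, so $h$ is positive and infinitely differentiable, and (A8) is immediate.

To bound $W$ from below, let $u\le m_i/x_i$. Using $1-e^{-uv}\le uv$ on the components $j<i$, and $1-e^{-uv}\le1$ on the others,

$$
\eta(u)\le uM_i+2w_i\le\frac1{4L_i}+2w_i\le\min(1/2,\,3/L_i).
$$

Thus $\psi(u)^{2L_i}\ge e^{-4L_i\eta(u)}\ge e^{-12}$. Since $\binom lk\ge(l/k)^k$, it follows that $W(u)\ge c\rho_i$.

Next, for $|y|\le m^{-1/2}$,

$$
\gamma_m(me^y)=\gamma_m(m)\exp\{-m(e^y-1-y)\}\ge cm^{1/2}.
$$

If $-m_i^{-1/2}\le\log(ux_i/m_i)\le0$ and $v$ is in the support of $b_i$, then $|\log(uv/m_i)|\le m_i^{-1/2}$. Hence $h_{m_i}(u)\ge cw_im_i^{1/2}$ on this interval of values of $u$, whose $\lambda$-measure is $m_i^{-1/2}$. Consequently,

$$
\int h_{m_i}^kW\,d\lambda\ge c\rho_i\sigma_i.
$$

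For the denominator, Lemma 2 gives $\|\gamma_r\|_k^k\le r^{(k-1)/2}$ for $r\ge1$. Applying (A5) to the components $j<i$ and Minkowski's inequality to the others, we get $\|h_r\|_k\le Q_i^{1/k}+2w_i\|\gamma_r\|_k$. All counts are at most $km_i$, so Hölder's inequality yields $D_{km_i}\le C(Q_i+\sigma_i)$. By (A6),

$$
\Delta_{km_i}\ge c\,\zeta_{m_i}\frac{\rho_i\sigma_i}{Q_i+\sigma_i}\ge\frac{c\,\zeta_{m_i}}{1/i+1/\rho_i},
$$

which proves (A9). □

*Proof of Theorem 2.* (i) Take a minimizer $(s,t)$ in (3). Scaling it down if necessary, assume that $2\alpha s+\theta t=k-1$. If $q<k$, then $\theta<(k-1)/k\le2\alpha$, and $(s+\theta t/(2\alpha),0)$ is another minimizer satisfying the same equality. We may thus assume that $t=0$ when $q<k$. In all cases, then, $t\le q$.

We verify (A7) with $\beta=\beta_*$. For large $R$, let $\nu_0$ and $\nu$ be the restrictions of $\mu$ to $(0,R]$ and $(R,\infty)$. Then $F_m\le2^{k-1}(F_m^{\nu_0}+F_m^\nu)$. By (A4), $h_m^{\nu_0}(u)\le2Rum^{-1/2}$, and so

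$$
F_m^{\nu_0}(u)\le(2Ru)^km^{-k/2}. \tag{A10}
$$

In view of (A1) and $\eta\le1$, this part satisfies (A7) for every $\beta\in[0,k]$.

For the other part write $H=h_m^\nu$, and note that $k=2\alpha s+t+(1-t/q)$. Hölder's inequality and Lemma 2 give

$$
F_m^\nu(u)\le\Big(\sup_{(0,u]}H\Big)^{2\alpha s}\|H\|_q^t\Big(\int_0^uH\,d\lambda\Big)^{1-t/q}
\le2^k\,\|h\mathbb I_{(R,\infty)}\|_q^t\;m^{\alpha s}\,\omega_\nu(u/m)^{k-t}.
$$

When $t=0$ the norm factors are absent and no density is used. Since $\omega_\nu(x)\le x^\alpha\,\mathbb E(V^\alpha;V>R)$, we obtain

$$
F_m^\nu(u)\le2^k\varepsilon_R\,u^{\alpha s}\,\omega_\mu(u/m)^{k-s-t},\qquad
\varepsilon_R=\|h\mathbb I_{(R,\infty)}\|_q^t\,\{\mathbb E(V^\alpha;V>R)\}^s. \tag{A11}
$$

Now $\omega_\mu(u/m)\le2\eta(u)$ and $\alpha s+k-s-t=k-\beta_*$. With (A1), this gives the inequality in (A7).

It remains to show that $F_m(z)\to0$. If $s+t<k$, this follows from (A10) and (A11), because $\omega_\mu(z/m)\to0$. If $s+t=k$, then either $s>0$, or $t=k$ and hence $q=k<\infty$. In both cases $\varepsilon_R\to0$ as $R\to\infty$. As $\limsup_mF_m(z)\le4^k\varepsilon_Rz^{\alpha s}$ for every large $R$, the limit is again zero. Lemma 4 and Theorem 1 now give (i).

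(ii) Choose $\beta<\beta_*$ larger than the order of some infinite moment of $K$. There are integers $L_i\to\infty$ with $\mathbb P(L_i\le K<2L_i)\ge L_i^{-\beta}$, since otherwise summation over dyadic intervals would make that moment finite.

By (3), the compact convex set

$$
\big\{\big((1-\alpha)s+t-\beta,\ k-1-2\alpha s-\theta t\big):\ s,t\ge0,\ s+t\le k\big\}
$$

does not meet $(-\infty,0]^2$. Hence some linear form with nonnegative coefficients is strictly positive on it. By compactness both coefficients can be taken positive, and we scale them to be $(a,1/2)$. Evaluating the form at $(s,t)=(0,0)$, $(k,0)$ and $(0,k)$ shows that there is $\xi$ with

$$
\max\{a,\ \alpha(1+a),\ \theta/2\}<\xi<\{(k-\beta)a+(k-1)/2\}/k. \tag{A12}
$$

Take $m_i=\lceil L_i^{1/a}\rceil$ and $w_i=m_i^{-\xi}$. Then $L_iw_i\le1$, and $\rho_i\ge L_i^{k-\beta}\to\infty$ because $\beta<\beta_*\le k$. The second inequality in (A12) gives $\rho_i\sigma_i\to\infty$, so Lemma 5 applies. The first inequality and the geometric growth of $m_i$ make both series in (A8) converge, so $\mu\in\mathcal V(\alpha,q)$. By (A9) and Lemma 3(ii), $\pi_{km_i}(k)\to0$ in probability, and therefore almost surely along a further subsequence.

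(iii) Since $\beta_*=\infty$, we can choose $\xi$ with $\max(\alpha,\theta/2)<\xi<(k-1)/(2k)$. Fix $l>k$ with $\pi(l)>0$, and apply Lemma 5 with $L_i=l$ and $w_i=m_i^{-\xi}$, for large integers $m_i\to\infty$. Here $\rho_i$ is a positive constant, $\sigma_i\to\infty$, and both series in (A8) converge. By (A9) and Lemma 3(ii), $\Delta_{km_i}$ does not tend to zero in probability. □

*Proof of Corollary 1.* Under (b) and (c), $\mu\in\mathcal V(0,q)$ for every integer $q$. By (4), $\beta_k(0,q)\to k-1$ as $q\to\infty$, so the first assertion follows from Theorem 2(i).

For the second, let $\pi(l)\propto l^{-k}\{\log(l+1)\}^{-2}$, so that $\mathbb E(K^{k-1})<\infty$. For large integers $m_i\to\infty$, take $w_i=m_i^{-1/2}(\log m_i)^3$ and $L_i=\lfloor1/w_i\rfloor$. Then

$$
\rho_i\ge cL_i(\log m_i)^{-2}\to\infty,\qquad\rho_i\sigma_i\ge c(\log m_i)^{3k-5}\to\infty.
$$

Lemma 5 gives a law satisfying (b), with $\|h\|_q<\infty$ for every finite $q$. As in the proof of Theorem 2(ii), $\liminf_n\pi_n(k)=0$ almost surely.

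To check (c) and (d), let $h^{[i]}(v)=vf^{*i}(v)$ be the $\lambda$-density of $V_1+\cdots+V_i$, and let $S=V_2+\cdots+V_i$. At least one summand is at least $1/i$ times the sum. By symmetry, for almost every $v$,

$$
f^{*i}(v)\le i\,\mathbb E\{f(v-S);\,v-S\ge v/i\},\qquad h^{[i]}(v)\le i^2\,\mathbb E\{h(v-S);\,S<v\}.
$$

Since $\int_S^\infty h(v-S)^q\,dv/v\le\|h\|_q^q$, Minkowski's inequality gives $\|h^{[i]}\|_q\le i^2\|h\|_q$. For $1\le r<l$, put $x_{r+1}=1-x_1-\cdots-x_r$. By Tonelli's theorem,

$$
g_l^{(r)}(x_1,\ldots,x_r)=\frac1{x_1\cdots x_{r+1}}\int h^{[l-r]}(yx_{r+1})\prod_{j=1}^rh(yx_j)\,\lambda(dy),
$$

where $g_l^{(l-1)}=g_l$. Each of the $r+1$ factors belongs to $L^{r+1}(\lambda)$, on which dilations act continuously. Hölder's inequality shows that $g_l^{(r)}$ is finite and continuous on the open simplex. □

*Proof of Corollary 2.* The case of finite mean is Theorem 2(i), since $\beta_k(1,1)=0$. In the other case, enlarge $R$ so that the hypothesis holds on $(R/2,\infty)$, and split $\mu=\nu_0+\nu$ at $R$ as above. For $v>R$,

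$$
h(v)\le2\mu\{(v/2,v]\}\le2\omega_\mu(2/v).
$$

By (A5), Jensen's inequality and the concavity of $\omega_\mu$, for $m\ge2$,

$$
h_m^\nu(u)\le2\,\mathbb E\{\omega_\mu(2u/G_m)\}\le2\,\omega_\mu\{2u/(m-1)\}\le8\,\omega_\mu(u/m).
$$

With the second bound in (A4), this gives $F_m^\nu(u)\le8^k\omega_\mu(u/m)^k$. Together with (A10), it proves (A7) with $\beta=0$. Lemma 4 and Theorem 1(i) complete the proof. □

*Proof of Theorem 3.* (i) We begin with a likelihood comparison of the kind used by Schwartz (1965) and Berk (1966). Let $Y=-\sum_jp_j\log P_{j,k}$, which is finite and nonnegative, and let $y_0$ be its essential infimum under $\mathbb P$. Fix a data sequence with $n_j/n\to p_j$ for all $j$. For $0<\varepsilon<1$ and large $n$,

$$
e^{-n(1+\varepsilon)Y}\le\Lambda_n\le e^{-n(1-\varepsilon)Y},
$$

and therefore

$$
1\le\mathbb E_n(e^{\tau T})\le\frac{\{\mathbb E(e^{\tau V})\}^k}{\mathbb P(Y\le y_0+\varepsilon)}\exp\{n\varepsilon(2y_0+1+\varepsilon)\}.
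$$

As $\varepsilon$ is arbitrary, $\mathbb E_n(e^{\tau T})=e^{n\delta_n}$ with $\delta_n\to0$. Markov's inequality gives $\mathbb P_n(T/n>\delta_n/\tau+x)\le e^{-n\tau x}$ for $x>0$, so every positive moment of $T/n$ under $\mathbb P_n$ tends to zero. Hence, for every $d>0$,

$$
\mathbb E_n(U_n^{-d})=\mathbb E_n(T^d)\,\Gamma(n-d)/\Gamma(n)\longrightarrow0.
$$

In particular, $U_n\to\infty$ in $\mathbb P_n$-probability, and so $\mathbb E_n\{\psi(U_n)\}\to0$. By Lemma 1, for every $r\ge0$,

$$
\sum_{l>k}l^r\pi_n(l)\le C\,\mathbb E_n\{\psi(U_n)+U_n^{-k-r}\}\longrightarrow0.
$$

Since $\pi_n(l)=0$ for $l<k$ once $K_n=k$, both assertions follow.

(ii) Choose integers $x_i\ge16^i$, with $x_i\ge i^2x_{i-1}$ for $i\ge2$, so large that

$$
\chi_i=\max_{v\in B_i}\chi(v)\le4^{-i}x_i,\qquad\text{where } B_i=\{x_i,2x_i,\ldots,ix_i\}.
$$

Every point of the blocks preceding $B_i$ is at most $x_i/i$. Let $\mu$ give mass $w_i=c\,i^{-1}2^{-i}e^{-\chi_i}$ to each point of $B_i$, with $c$ the normalizing constant. Then $\mathbb E\{e^{\chi(V)}\}<\infty$.

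Fix $k$ and $p$ as in the statement. Let $\mathcal G_i$ be the set of vectors obtained by normalizing the elements of $\{1,\ldots,i\}^k$ to have sum one. These finite sets increase, and their union is dense in the simplex. Put $\ell(y)=\sum_jp_j\log(p_j/y_j)$, let $y^{(i)}$ minimize $\ell$ over $\mathcal G_i$, and write $d_i=\ell(y^{(i)})$. Then $d_i$ is nonincreasing and tends to zero.

We claim that the set $I=\{i:d_{i-1}-d_i\ge2^{-i}\}$ is infinite. Otherwise $d_i\le2^{-i}$ for all large $i$, and Pinsker's inequality gives $|y^{(i)}-p|\le2^{(1-i)/2}$, where $|\cdot|$ is the $\ell_1$ norm. Distinct points of $\mathcal G_{i+1}$ are at distance at least $\{k(i+1)\}^{-2}$. Thus $y^{(i)}$ is eventually constant, and equal to $p$. This is impossible, as $p$ has an irrational coordinate.

Let $n=x_i$, with $i\to\infty$ through $I$. Write $P=(P_{1,k},\ldots,P_{k,k})$ and $\ell_n(y)=\sum_j(n_j/n)\log(p_j/y_j)$, so that $\Lambda_n\propto e^{-n\ell_n(P)}$. By Hoeffding's inequality and the Borel–Cantelli lemma, $n_j/n-p_j=O(n^{-1/3})$ almost surely. Points of $\mathcal G_i$ have all coordinates at least $1/(ki)$, so

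$$
\max_{\mathcal G_i}|\ell_n-\ell|=O(16^{-i/3}\log i)=o(2^{-i}). \tag{A13}
$$

On the event $T<n$, the weights $V_1,\ldots,V_k$ all lie in $B_1\cup\cdots\cup B_{i-1}$. We show that, uniformly on this event,

$$
\ell_n(P)\ge d_i+2^{-i}-o(2^{-i}). \tag{A14}
$$

If the weights lie in a single block, then $P\in\mathcal G_{i-1}$, and (A14) follows from (A13) and $i\in I$.

If they do not, let $r$ be the largest index of a block that they meet. Then some coordinate of $P$ is at most $1/r$. For $r\ge2/\min_jp_j$ this gives $|P-p|\ge\min_jp_j/2$. Smaller values of $r$ allow only finitely many values of $P$, all rational and hence different from $p$. So $|P-p|\ge\varepsilon$ for some $\varepsilon>0$ not depending on $i$. Pinsker's inequality, applied to the empirical frequencies, gives $\ell_n(P)\ge\varepsilon^2/2-o(1)$, which implies (A14).

On the other hand, $\mathbb P(P=y^{(i)})\ge w_i^k$, and $\ell_n(y^{(i)})=d_i+o(2^{-i})$ by (A13). For large $i\in I$, therefore,

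$$
\mathbb P_n(T<n)\le w_i^{-k}\exp(-2^{-i-1}x_i).
$$

This tends to zero, because $\log(1/w_i)\le4^{-i}x_i+O(i)$ and $x_i\ge16^i$. Since $G_n/n\to1$ in probability, $\mathbb P_n(U_n\le2)\to1$ along the same sequence. By (A2), $\limsup_n\Delta_n\ge W(2)$ almost surely, and $W(2)>0$ because $\pi$ charges some $l>k$. □

*Proof of Proposition 1.* As $u\to\infty$, $W(u)=(k+1)\pi(k+1)\psi(u)+O\{\psi(u)^2\}$. By (A3), $W(u)\le Cu^{-a}$ for $u\ge1$, and $W(u)\le Cu^{-r}$ for $u\le1$. Since $r\ge a$, for every $y>0$,

$$
n^aW(n/y)\to\kappa(k+1)\pi(k+1)y^a,\qquad n^aW(n/y)\le C(1+y^r). \tag{A15}
$$

Let $\lambda_r(dy)=(1+y^r)\lambda(dy)$. The map $x\mapsto h(x\,\cdot)$ is continuous from $(0,\infty)$ to $L^k(\lambda_r)$, and the norm of $h(x\,\cdot)$ is at most $C\max(1,x^{-r/k})$. When $n_j/n\to p_j$, the variable $G_{n_j}/n$ tends to $p_j$ in probability, and each of its negative moments is eventually bounded. By (A5) and uniform integrability, $h_{n_j}(n/y)\to h(yp_j)$ in $L^k(\lambda_r)$.

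Hölder's inequality now gives $\prod_jh_{n_j}(n/y)\to\prod_jh(yp_j)$ in $L^1(\lambda_r)$. In particular, $D_n\to D(p)\in(0,\infty)$. Substituting $u=n/y$ in (A2) and using (A15),

$$
n^a\Delta_n\longrightarrow\frac{\kappa(k+1)\pi(k+1)}{D(p)}\int y^a\prod_{j=1}^kh(yp_j)\,\lambda(dy).
$$

The result follows, since $1-\pi_n(k)=\Delta_n/\{\pi(k)+\Delta_n\}$. □
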